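# Enriched greedy algorithms and Kolmogorov widths: the exact exponent in function spaces and UMD spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** At each step the greedy algorithm of the reduced basis method selects one element, a snapshot, from a compact set $\mathcal F\subset X$. If the Kolmogorov widths of $\mathcal F$ decay as $n^{-\alpha}$, the known estimates in $L_p$ lose the factor $n^{|1/2-1/p|}$. We keep the greedy selection but enlarge the approximation space by vectors determined by the snapshots, so that after $n$ steps its dimension is polynomial in $n$. If $X$ is an infinite dimensional real Banach function space or UMD space with cotype index $q$, we prove that the optimal convergence exponent of such algorithms, in terms of the number of snapshots, is $\alpha-\min(1,2\alpha)(\frac12-\frac1q)$. In particular nothing is lost in the exponent in $L_p$ for $1\le p\le2$. The formula fails for general Banach spaces. If near-best approximations of all elements of $\mathcal F$ from the enlarged space are available, the dimension can be reduced to $n$ without further snapshots. We make no claim about running time.

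*Keywords:* Greedy algorithm, Reduced basis method, Kolmogorov widths, Uniform convexity, Cotype

## 1. Introduction

Let $\mathcal F$ be a compact subset of a real Banach space $X$, and fix $0<\gamma\le1$. Given a finite dimensional space $W_n\subset X$, a greedy step selects $f_n\in\mathcal F$ such that

$$\operatorname{dist}(f_n,W_n)\ge\gamma\sigma_n,\qquad \sigma_n:=\operatorname{dist}(\mathcal F,W_n):=\sup_{f\in\mathcal F}\operatorname{dist}(f,W_n).\tag{1}$$

The classical algorithm uses $W_n=\operatorname{span}\{f_0,\dots,f_{n-1}\}$. In the reduced basis method $\mathcal F$ is the solution set of a parametric equation, the selection is made by an error estimator, and each *snapshot* $f_n$ costs one full solution of the equation. The errors $\sigma_n$ are compared with the Kolmogorov widths

$$d_k=d_k(\mathcal F):=\inf\{\operatorname{dist}(\mathcal F,V):V\subset X,\ \dim V\le k\}.$$

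For $\alpha>0$ let $\mathcal K_\alpha$ be the class of compact sets with $d_k\le(k+1)^{-\alpha}$ for all $k\ge0$.

The first comparison appeared in [4]. In a Hilbert space $\sigma_n\le Cn^{-\alpha}$ on $\mathcal K_\alpha$ [3], while in a general Banach space essentially a factor $\sqrt n$ is lost [6]. Wojtaszczyk [18] reduced the loss in $L_p$ to $n^{|1/2-1/p|}$ times a power of the logarithm, and showed that this power of $n$ is sharp for $p>2$. With the improvement of Nguyen [15] the estimate is

$$\sigma_n\le C(\ln(n+1))^{\min(\alpha,1/2)}\,n^{-\alpha+|1/2-1/p|},\qquad \alpha>\left|\tfrac12-\tfrac1p\right|.\tag{2}$$

Estimates by entropy numbers are given in [8], and spaces spanned by optimally chosen elements of $\mathcal F$ are studied in [5,14,18]. The exponent $|\frac12-\frac1p|$ also appears in column subset selection [12,19]. For finite sets and $2<p<\infty$ it is avoided in [19] at the price of a polynomially larger dimension, by an algorithm which reads the whole set.

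Our aim is to find out how much of the loss in (2) is forced by seeing only $n$ snapshots. By a *rule* we mean an assignment of a subspace $W_n=W_n(f_0,\dots,f_{n-1})$ to every finite sequence in $X$, such that

$$W_n\supset W_{n-1}\cup\{f_{n-1}\},\qquad \dim W_n\le D(n)$$

for some function $D$. The rule is *polynomial* if $D$ grows polynomially. A rule knows nothing about $\mathcal F$ except the snapshots, which are still selected by (1).

**Corollary 3.2.** *In $L_p$, $1\le p<\infty$, there is a polynomial rule such that for all $\alpha>0$, $\mathcal F\in\mathcal K_\alpha$ and $n\ge1$*

$$\sigma_n\le C\begin{cases}n^{-\alpha+\varepsilon},&p=1,\\ (\ln(n+1))^{\min(\alpha,1/2)}\,n^{-\alpha},&1<p\le2,\\ n^{-\alpha+\min(1,2\alpha)(1/2-1/p)},&2<p<\infty.\end{cases}$$

*For $p=1$ the number $\varepsilon>0$ is arbitrary, and the rule depends on it.*

So the two halves of (2) have different causes. For $p<2$ the loss comes from staying in the span of the snapshots (see Example 4.4), and it can be removed. For $p>2$ no rule improves the last line. For $p=4/3$ the rule is explicit and no logarithm is needed: one adds all triple products of the functionals which norm the previous residuals.

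More generally, let $q_X\in[2,\infty]$ be the infimum of the cotypes of $X$. Let $\beta_X(\alpha)$ be the supremum of all $b$ for which some polynomial rule guarantees $\sigma_n\le Cn^{-b}$, uniformly over $\mathcal F\in\mathcal K_\alpha$ and all selections (1).

**Corollary 4.3.** *If $X$ is an infinite dimensional Banach function space or UMD space, then*

$$\beta_X(\alpha)=\alpha-\min(1,2\alpha)\Big(\frac12-\frac1{q_X}\Big).$$

Example 4.5 shows that some assumption on $X$ is needed.

These estimates count snapshots, and $W_n$ has dimension larger than $n$. In Section 5 we pass to an $n$-dimensional space with the same rate. That step uses near-best approximations from $W_n$ to all elements of $\mathcal F$, which is what a stable reduced solver provides, and no new snapshots. We do not know whether for $p<2$ a rule with $\dim W_n=O(n)$ can give Corollary 3.2 directly. Our general rule also uses exponentially many auxiliary numbers, so it is not a fast algorithm.

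We write $B_X$ for the unit ball, $p'$ for the conjugate exponent, and

$$\nu:=\min(1,2\alpha),\qquad h_q(n):=\Big(\sum_{k=1}^nk^{-2/q}\Big)^{1/2}.$$

Thus $h_2(n)\le\sqrt{1+\ln n}$, and $h_q(n)\le C_qn^{1/2-1/q}$ for $q>2$. Constants never depend on $n$ or $\mathcal F$.

## 2. Estimates for uniformly convex spaces

The main technical result of this section is Theorem 2.3.

For each $f\in X$ and each finite dimensional $W$ we fix a functional in $B_{X^*}$ which vanishes on $W$ and takes the value $\operatorname{dist}(f,W)$ at $f$. Every run of the algorithm then gives functionals $y_t$, determined by $f_0,\dots,f_t$, with

$$\|y_t\|\le1,\qquad y_t|_{W_t}=0,\qquad y_t(f_t)\ge\gamma\sigma_t.\tag{3}$$

**From functionals to rates.** The following calculation develops the determinant arguments of [6,15,18].

**Proposition 2.1.** *Let $n\ge1$ and $H\ge1$. Suppose that for every subspace $E$ with $\dim E\le3n$ which contains $f_0,\dots,f_{n-1}$ there are $\phi_0,\dots,\phi_{n-1}\in2B_{X^*}$ such that*

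$$\phi_t(f_j)=y_t(f_j)\quad(j\le t),\qquad \sum_{t<n}|\phi_t(u)|^2\le H^2\|u\|^2\quad(u\in E).\tag{4}$$

*Then*

$$\sigma_n\le\frac{\sqrt{2e}}{\gamma}\,H\Big(\prod_{i=1}^nd_{\lfloor i/4\rfloor}\Big)^{1/n}.\tag{5}$$

*If $\mathcal F\in\mathcal K_\alpha$, then*

$$\sigma_n\le C(\alpha,\gamma)H^{\nu}n^{-\alpha}.\tag{6}$$

**Proof.** Let $k$ run over $0$ and the powers of $2$ not exceeding $n$. Fix numbers $\delta_k>d_k$, spaces $V_k$ with $\dim V_k\le k$, and vectors $v_j^k\in V_k$ with $\|f_j-v_j^k\|\le\delta_k$. Apply the assumption to the span of $f_0,\dots,f_{n-1}$ and all $V_k$, and form the $n\times n$ matrices

$$M=[\phi_t(f_j)],\qquad M_k=[\phi_t(v_j^k)].$$

The matrix $M$ is triangular, with diagonal entries at least $\gamma\sigma_n$. Moreover

$$\operatorname{rank}M_k\le k,\qquad\|M-M_k\|_{HS}\le\sqrt n\,H\delta_k,\qquad|\operatorname{tr}(M-M_k)|\le2n\delta_k.\tag{7}$$

Let $s_1\ge\dots\ge s_n$ be the singular values of $M$. By (7), $\sum_{i>k}s_i^2\le nH^2\delta_k^2$. Let $k(i)$ be the largest admissible $k\le i/2$. Then $k(i)\ge\lfloor i/4\rfloor$ and $s_i\le H\sqrt{2n/i}\,\delta_{k(i)}$. Since $n^n/n!\le e^n$,

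$$(\gamma\sigma_n)^n\le\det M\le(\sqrt{2e}\,H)^n\prod_{i=1}^n\delta_{k(i)}.$$

Letting $\delta_k\to d_k$ gives (5). On $\mathcal K_\alpha$ the geometric mean in (5) is at most $(4e/n)^\alpha$, which proves (6) for $\alpha\ge1/2$.

Let $\alpha<1/2$. Since $\sigma_n\le1$, we may assume $H^2\le n$. Take $\delta_j=2(j+1)^{-\alpha}$, and let $k$ be the largest power of $2$ not exceeding $n/H^2$. Write

$$M=(M-M_k)+(M_k-M_{k/2})+\dots+(M_2-M_1)+(M_1-M_0),$$

where $M_0=0$. We apply $|\operatorname{tr}A|\le\sqrt{\operatorname{rank}A}\,\|A\|_{HS}$ to all terms but the first. By (7) and summation of a geometric series,

$$n\gamma\sigma_n\le\operatorname{tr}M\le4nk^{-\alpha}+C_\alpha\sqrt n\,Hk^{1/2-\alpha}\le(4+C_\alpha)nk^{-\alpha}.$$

This gives (6). □

**Forcing the functionals to be almost orthogonal.** A rule cannot choose $y_t$, but by enlarging $W_t$ it can make $y_t$ vanish on prescribed vectors. We show that polynomially many such conditions are enough to obtain (4).

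We call $X$ *$q$-convexifiable*, $2\le q<\infty$, if it has an equivalent norm whose modulus of convexity is at least $c\varepsilon^q$. Such a space is reflexive and has some type $p>1$ [16]. For $1<p<\infty$ the space $L_p$ is $\max(2,p)$-convexifiable and has type $\min(2,p)$. The same holds for its subspaces and quotients, and for the Schatten class $S_p$; see [1,9].

**Lemma 2.2.** *Let $X$ have type $p>1$ with constant $T$, and let $\pi$ be a finitely supported probability measure on $B_X$. For every $N\ge1$ there is a subspace $G$ with $\dim G\le N$ such that*

$$\int|y(x)|\,d\pi(x)\le4TN^{-1/p'}$$

*for all $y\in B_{X^*}$ vanishing on $G$.*

**Proof.** Let $x_1,\dots,x_N$ be independent with law $\pi$, and let $r_i$ be independent random signs. Symmetrization and the contraction principle [7, Theorem 4.12] give

$$\mathbb E\sup_{y\in B_{X^*}}\Big|\int|y|\,d\pi-\frac1N\sum_i|y(x_i)|\Big|\le\frac4N\,\mathbb E\Big\|\sum_ir_ix_i\Big\|\le4TN^{-1/p'}.$$

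Take the span of a sample for which the supremum obeys this bound. □

**Theorem 2.3.** *Let $X$ be $q$-convexifiable and of type $p>1$. To each finite sequence $y_0,\dots,y_{t-1}$ in $B_{X^*}$ one can assign a subspace $G_t\subset X$, with $\dim G_t\le C(t+1)^{3p'}$, so that the following holds. If $y_t\in B_{X^*}$ vanishes on $G_t$ for every $t<n$, then*

$$\#\{t<n:|y_t(u)|>\eta\}\le C\eta^{-q}\qquad(u\in B_X,\ \eta>0).\tag{8}$$

*Consequently, for $I\subset\{0,\dots,n-1\}$ and $u\in X$,*

$$\Big(\sum_{t\in I}|y_t(u)|^2\Big)^{1/2}\le C_1h_q(|I|)\|u\|.\tag{9}$$

*The constants depend only on $X$.*

Related estimates for independently chosen vectors belong to the theory of $\Lambda(p)$ sets [17]. Here each $y_t$ may depend on the past in an arbitrary way. We would like $y_t$ to vanish on the norming vectors of all signed sums of its predecessors, but there are exponentially many of these. So we treat only most of them, and give the neglected ones priority later. The reweighting is the multiplicative weights method [10], and the indexing by subsets of times comes from online learning [2].

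**Proof.** We may assume that the norm itself has modulus of convexity of power type $q$. Put $r=q'\le2$. By the duality between convexity and smoothness [9, Section 1.e], there is $C_0$ such that

$$\|Y+y\|+\|Y-y\|\le2\|Y\|+C_0\|Y\|^{1-r}\qquad(0\ne Y\in X^*,\ y\in B_{X^*}).\tag{10}$$

*The construction.* For a pattern $s\in\{-1,0,1\}^t$ put $Y(s)=\sum_{j<t}s_jy_j$. Choose $x(s)\in B_X$ with $Y(s)(x(s))=\|Y(s)\|$. Each pattern will carry a weight $\omega(s)>0$, and the empty pattern has weight $1$. Put $\lambda_t=12(t+1)^{5/4}$.

Suppose the weights of the patterns of length $t$ are known. Let $\pi_t$ be the law of $x(s)$ when $s$ is drawn with probability proportional to $\omega(s)$. Lemma 2.2 gives $G_t$, of dimension at most $C(t+1)^{3p'}$, such that

$$\int|y|\,d\pi_t\le\frac{(t+1)^{-3}}{144}=\lambda_t^{-2}(t+1)^{-1/2}\qquad(y\in B_{X^*},\ y|_{G_t}=0).\tag{11}$$

When $y_t$ is given, put $\chi(s)=1$ if $|y_t(x(s))|>(t+1)^{-1/2}$, and $\chi(s)=0$ otherwise. The three extensions of $s$ receive the weights

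$$\omega(s,a)=\omega(s)\,\lambda_t^{\chi(s)-|a|},\qquad a\in\{-1,0,1\}.$$

*The weights stay bounded.* Let $\Pi_t$ be the total weight of the patterns of length $t$. By (11) and Markov's inequality, those with $\chi(s)=1$ carry weight at most $\lambda_t^{-2}\Pi_t$. Hence

$$\Pi_{t+1}\le(1+\lambda_t^{-1})(1+2\lambda_t^{-1})\Pi_t.$$

Since $\sum_t\lambda_t^{-1}\le5/12$, we get $\Pi_t\le e^{5/4}$ for all $t\le n$.

Fix a pattern $s$ of length $n$, and let $s^t$ be its initial segment of length $t$. For $m\le n$,

$$L_m:=\sum_{t<m}\big(\chi(s^t)-|s_t|\big)\ln\lambda_t=\ln\omega(s^m)\le\tfrac54.$$

Put $c_t=1/\ln\lambda_t$ for $t<n$, and $c_n=0$. This sequence decreases, so summation by parts gives

$$\sum_{t<n}\big(\chi(s^t)-|s_t|\big)=\sum_{m=1}^nL_m(c_{m-1}-c_m)\le\frac{5}{4\ln12}<1.$$

The left side is an integer. Thus every pattern satisfies

$$\sum_{t<n}\chi(s^t)\le\sum_{t<n}|s_t|.\tag{12}$$

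*Proof of (8).* Fix $u\in B_X$ and put $J=\{t<n:|y_t(u)|>\eta\}$. Define a pattern inductively: $s_t=\operatorname{sign}y_t(u)$ if $t\in J$ and $\chi(s^t)=0$, and $s_t=0$ otherwise. Let $k$ be the number of its nonzero entries. By (12), $|J|\le2k$, so we may assume $k\ge1$.

Write $Y_t=Y(s^t)$. If $s_t\ne0$, evaluation at $x(s^t)$ shows that $\|Y_t-s_ty_t\|\ge\|Y_t\|-(t+1)^{-1/2}$. If in addition $\|Y_t\|>k^{1/r}$, then (10) gives

$$\|Y_{t+1}\|\le\|Y_t\|+(t+1)^{-1/2}+C_0k^{1/r-1}.$$

Consider the last index at which $\|Y_t\|\le k^{1/r}$. The next step, if there is one, increases the norm by at most $1$, and the preceding inequality applies to all later nonzero steps. Therefore

$$\eta k\le Y_n(u)\le\|Y_n\|\le k^{1/r}+1+2\sqrt k+C_0k^{1/r}\le(4+C_0)k^{1/r}.$$

So $k\le((4+C_0)/\eta)^q$, which proves (8). By (8), the $j$-th largest of the numbers $|y_t(u)|$ is at most $C_1j^{-1/q}$, and (9) follows. □

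**Theorem 2.4.** *Let $X$ be $q$-convexifiable and of type $p>1$. There is a rule with $\dim W_n\le C(n+1)^{3p'+1}$ such that, for every compact $\mathcal F$ and $n\ge1$,*

$$\sigma_n\le Ch_q(n)\Big(\prod_{i=1}^nd_{\lfloor i/4\rfloor}\Big)^{1/n}.$$

*For every $\alpha>0$ the same rule gives $\sigma_n\le Ch_q(n)^\nu n^{-\alpha}$ on $\mathcal K_\alpha$.*

**Proof.** Put

$$W_n=\operatorname{span}\{f_0,\dots,f_{n-1}\}+G_0+\dots+G_n,\tag{13}$$

where the spaces $G_t$ are assigned by Theorem 2.3 to the functionals (3). By (9), condition (4) holds with $\phi_t=y_t$ and $H=Ch_q(n)$. □

**Removing the logarithm.** For $q=2$ the factor $h_2(n)$ disappears if we enrich as in Mazur's construction of basic sequences.

**Proposition 2.5.** *If $X$ is $2$-convexifiable, there is a rule, not necessarily polynomial, for which (5) and (6) hold with $H$ independent of $n$. If $X=L_p$ and $p'$ is an even integer, one can take (13) with*

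$$G_t=\operatorname{span}\{y_{j_1}y_{j_2}\cdots y_{j_{p'-1}}:j_1,\dots,j_{p'-1}<t\},\tag{14}$$

*where the $y_j$ are regarded as functions in $L_{p'}$. In this case $\dim W_n\le n+n^{p'-1}$.*

**Proof.** After renorming, $\|Y+y\|^2+\|Y-y\|^2\le2\|Y\|^2+C\|y\|^2$ in $X^*$; see [1]. Put $\kappa_t=(t+2)^{-2}$. Using a net, choose $G_t$, of dimension bounded in terms of $t$, so that

$$\|Y|_{G_t}\|\ge(1-\kappa_t)\|Y\|\qquad\text{for all }Y\in\operatorname{span}\{y_0,\dots,y_{t-1}\}.$$

The space (14) has this property because it contains $Y^{p'-1}$. Since $y_t$ vanishes on $G_t$, we have $\|Y-cy_t\|\ge(1-\kappa_t)\|Y\|$ for all real $c$. Hence

$$\|Y+cy_t\|^2\le(1+2\kappa_t)\|Y\|^2+Cc^2.$$

By induction $\|\sum_tc_ty_t\|^2\le C'\sum_tc_t^2$, and duality gives (4) with $\phi_t=y_t$. □

## 3. Estimates for function spaces

By a *Banach function space* we mean a Banach space $X$ of classes of measurable functions on a $\sigma$-finite measure space such that $|g|\le|f|$ and $f\in X$ imply $g\in X$ and $\|g\|\le\|f\|$. No convexity is assumed, so $L_1$ is included. We apply Theorem 2.3 in an auxiliary space, linked to $X$ by weights built from the snapshots.

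Every $m$-dimensional subspace $E\subset X$ has an *envelope*, that is, a function $g\in X$ with

$$\|g\|\le m,\qquad|u|\le\|u\|g\quad(u\in E).$$

Indeed, take the sum of the absolute values of an Auerbach basis of $E$.

We use two facts from [9, Sections 1.d and 1.f]. First, for $q_X<q<\infty$ the space $X$ is $q$-concave:

$$\Big(\sum_i\|x_i\|^q\Big)^{1/q}\le C\Big\|\Big(\sum_i|x_i|^q\Big)^{1/q}\Big\|.\tag{15}$$

Second, a Banach lattice which is $a$-convex and $b$-concave, $1<a\le2\le b<\infty$, is $b$-convexifiable and has type $a$. Here $a$-convexity means the reverse inequality to (15), with exponent $a$.

**Theorem 3.1.** *Let $X$ be a Banach function space and let $\varepsilon>0$. There is a polynomial rule for which (5) and (6) hold for all $n\ge1$ with $H=Cn^{1/2-1/q_X+\varepsilon}$.*

**Proof.** If $q_X=\infty$, use the classical rule, with $\phi_t=y_t$ and $H=\sqrt n$. Otherwise fix a finite $q>q_X$ and $0<\theta\le1/2$. It is enough to verify (4) with $H=Cn^{1/2-1/q+6\theta}$.

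*The auxiliary space.* Put $a=1/(1-\theta)$. Let $Z$ be the Banach lattice of sequences $z=(z_j)_{j\ge0}$ of measurable functions with $\sum_j|z_j|^a\in X$, normed by

$$\|z\|_Z=\Big\|\sum_j|z_j|^a\Big\|_X^{1/a}.$$

It is $a$-convex by the triangle inequality in $X$. It is $aq$-concave because (15) and Minkowski's inequality give, for $z^i\in Z$,

$$\Big(\sum_i\|z^i\|_Z^{aq}\Big)^{1/q}\le C\Big\|\Big(\sum_i\Big(\sum_j|z_j^i|^a\Big)^q\Big)^{1/q}\Big\|_X\le C\Big\|\sum_j\Big(\sum_i|z_j^i|^{aq}\Big)^{1/q}\Big\|_X.$$

So Theorem 2.3 applies to $Z$, with exponent $aq>2$.

*The rule.* Let $g_t$ be an envelope of $E_t=\operatorname{span}\{f_0,\dots,f_t\}$, and put $w_t=g_0+\dots+g_t$. Define $R_t:Z\to X$ by

$$R_tz=\sum_{j<t}w_j^\theta z_j.$$

This operator depends only on $f_0,\dots,f_{t-1}$. By Hölder's inequality,

$$|R_tz|\le\Big(\sum_{j<t}w_j\Big)^\theta\Big(\sum_j|z_j|^a\Big)^{1-\theta}.$$

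Since $\|w_j\|\le(j+1)^2$ and $\||f|^\theta|g|^{1-\theta}\|\le\|f\|^\theta\|g\|^{1-\theta}$, we get $\|R_t\|\le(t+1)^{3\theta}$.

Let $G_t\subset Z$ be the spaces assigned by Theorem 2.3 to the functionals $(j+1)^{-3\theta}R_j^*y_j\in B_{Z^*}$, $j<t$. Put

$$W_n=\operatorname{span}\{f_0,\dots,f_{n-1}\}+R_0G_0+\dots+R_nG_n.$$

This rule is polynomial. Since $R_t^*y_t$ vanishes on $G_t$, (9) gives

$$\Big(\sum_{t<n}|y_t(R_tz)|^2\Big)^{1/2}\le Cn^{1/2-1/q+4\theta}\|z\|_Z.\tag{16}$$

*Verification of (4).* Let $E$ be as in Proposition 2.1, and let $g$ be its envelope, so that $\|g\|\le3n$. The sets

$$\Omega_t=\{g\le3n^2w_t\},\qquad0\le t<n,$$

increase with $t$. Put $\Omega_{-1}=\emptyset$ and $A_t=\Omega_t\setminus\Omega_{t-1}$.

For $u\in E_t$ we have $|u|\le\|u\|g/(3n^2)$ outside $\Omega_t$. Hence the functional $u\mapsto y_t(u1_{\Omega_t^c})$ has norm at most $1/n$ on $E_t$. Let $\rho_t\in X^*$ be a norm preserving extension of it, and define

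$$\phi_t(u)=y_t(u1_{\Omega_t})+\rho_t(u)=y_t(u1_{\Omega_{t-1}})+y_t(u1_{A_t})+\rho_t(u).\tag{17}$$

Then $\|\phi_t\|\le2$ and $\phi_t=y_t$ on $E_t$.

Fix $u\in E$ with $\|u\|=1$. We estimate the Euclidean norms of the three sequences on the right of (17). The third is at most $1$. The second is at most $Cn^{1/2-1/q}$, by (15) and the disjointness of the sets $A_t$.

For the first, put $z_j=w_j^{-\theta}u1_{A_j}$ for $j<n$, with $0/0=0$, and $z_j=0$ for $j\ge n$. On $A_j$ we have $|u|\le3n^2w_j$. Since $a-1=a\theta$,

$$|z_j|^a\le(3n^2)^{a\theta}|u|1_{A_j}.$$

Thus $\|z\|_Z\le(3n^2)^\theta$. Also $R_tz=u1_{\Omega_{t-1}}$, so (16) bounds the first sequence by $Cn^{1/2-1/q+6\theta}$. □

Theorems 2.4 and 3.1 together give

**Corollary 3.2.** *In $L_p$ there is a polynomial rule such that, for all $\alpha>0$ and $\mathcal F\in\mathcal K_\alpha$, we have $\sigma_n\le C(\ln(n+1))^{\nu/2}n^{-\alpha}$ if $1<p\le2$, and $\sigma_n\le Cn^{-\alpha+\nu(1/2-1/p)}$ if $2<p<\infty$. In $L_1$, for each $\varepsilon>0$ there is a polynomial rule with $\sigma_n\le Cn^{-\alpha+\varepsilon}$ on $\mathcal K_\alpha$.*

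**Remark 3.3.** For $X=L_1$ the space $Z$ is an $L_a$-space with $a'=1/\theta$. If $1/\theta$ is an even integer, we can use (14) in place of Theorem 2.3. So the rule in $L_1$ can also be given explicitly.

## 4. Optimality of the estimates

Our lower bounds hold for all rules, polynomial or not, and already for $\gamma=1$.

**Lemma 4.1.** *Fix $n$ and $a>0$. Suppose that $B_X$ contains arbitrarily large finite $\frac13$-separated sets $\Gamma$ such that every subset of $a\Gamma$ with at most $n+1$ elements belongs to $\mathcal K_\alpha$. Then for every rule there are $\mathcal F\in\mathcal K_\alpha$ and a run of (1) with $\gamma=1$ for which $\sigma_n\ge a/12$.*

**Proof.** Take $|\Gamma|>14^{D(n)}$. If $\operatorname{dist}(\Gamma,W)\le1/12$, then $W$ contains $|\Gamma|$ points of norm at most $13/12$ which are $\frac16$-separated. Comparing volumes gives $|\Gamma|\le14^{\dim W}$. Hence $\operatorname{dist}(a\Gamma,W)>a/12$ whenever $\dim W\le D(n)$.

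Run the algorithm on $a\Gamma$ with $\gamma=1$, and put $\mathcal F=\{f_0,\dots,f_n\}$. The same selections form a run for $\mathcal F$, and $\operatorname{dist}(f_n,W_n)>a/12$. □

The next proof uses the same sets as the examples in [6,18].

**Theorem 4.2.** *Let $2\le q<\infty$, and suppose that $X$ contains $2$-isomorphic copies of $\ell_q^m$ for all $m$. For every rule and every $n\ge1$ there are $\mathcal F\in\mathcal K_\alpha$ and a run with*

$$\sigma_n\ge c(\alpha,q)\,n^{-\alpha+\nu(1/2-1/q)}.$$

**Proof.** Choose $J:\ell_q^m\to X$ with $\frac12\|x\|_q\le\|Jx\|\le\|x\|_q$. Let $\Gamma=\{Je_1,\dots,Je_m\}$ and $N=n+1$. The $k$-th width of the unit vector basis of $\ell_q^N$ is at most $C_qN^{1/q}k^{-1/2}$ [11, Chapter 14]. So for $S\subset\Gamma$ with $|S|\le N$, and $1\le k<N$,

$$d_k(S)\le C\min(1,N^{1/q}k^{-1/2})\le C(N^{1/q}k^{-1/2})^\nu.$$

Put $a=cN^{-\alpha+\nu(1/2-1/q)}$. Since $\alpha\ge\nu/2$,

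$$d_k(aS)\le Cc\,(k/N)^{\alpha-\nu/2}k^{-\alpha}\le Cc\,k^{-\alpha}.$$

Also $d_0(aS)\le c$, and $d_k(aS)=0$ for $k\ge N$. For small $c$, Lemma 4.1 applies. □

**Corollary 4.3.** *If $X$ is an infinite dimensional Banach function space or UMD space, then $\beta_X(\alpha)=\alpha-\nu(\frac12-\frac1{q_X})$.*

**Proof.** By the Maurey–Pisier theorem [13], the assumption of Theorem 4.2 holds with $q=q_X$ if $q_X<\infty$, and with every finite $q\ge2$ otherwise. This bounds $\beta_X(\alpha)$ from above.

For function spaces the opposite inequality follows from Theorem 3.1. A UMD space has finite cotype, and for every finite $q>q_X$ it has martingale cotype $q$. It is therefore $q$-convexifiable by Pisier's renorming theorem [16], and Theorem 2.4 applies. □

Both examples below use unit vectors $g_1,\dots,g_N\in\ell_2^k$ with

$$|\langle g_i,g_j\rangle|\le\eta:=3\sqrt{\ln N/k}\qquad(i\ne j).\tag{18}$$

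By Hoeffding's inequality, normalized random sign vectors have this property with positive probability.

**Example 4.4.** *In $L_p[0,1]$, $1\le p<2$, spaces spanned by elements of $\mathcal F$ lose a power of $n$, however the elements are chosen.* For related results on matrices see [12].

Fix $0<\tau<(\frac1p-\frac12)/(\alpha+\frac12)$. Put $k=\lceil N^{1-\tau}\rceil$ and $\varepsilon=\eta N^{1/p'}$, so that $\varepsilon\le N^{-\alpha\tau}$ for large $N$. Consider the vectors

$$x_j=(\varepsilon e_j,g_j)\in\ell_p^N\oplus_p\ell_2^k\subset L_p[0,1].$$

They have norm at most $2$ and lie within $\varepsilon$ of a $k$-dimensional space. Hence $\mathcal F=cN^{-\alpha+\alpha\tau}\{x_1,\dots,x_N\}$ belongs to $\mathcal K_\alpha$ for small $c=c(\alpha)$. The functionals

$$(b,v)\mapsto\langle g_i,v\rangle-\varepsilon^{-1}\sum_{j\ne i}\langle g_i,g_j\rangle b_j$$

have norm at most $2$ and are biorthogonal to the $x_j$. So the span of any $N-1$ elements of $\mathcal F$ has error at least $\frac c2N^{-\alpha+\alpha\tau}$.

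**Example 4.5.** *There is a Banach space $X$ with $q_X=2$ and $\beta_X(\alpha)<\alpha$ for every $\alpha>0$.*

Take $p=8/7$, $k=\lceil N^{3/4}\rceil$ and $\varepsilon=\sqrt\eta\,N^{1/8}$. We consider only large $N$, for which $\varepsilon\le N^{-1/20}$. Let $U_N$ be $\ell_p$ with the norm $\varepsilon\|b\|_p+\|b\|_2$. For each $S\subset\mathbb N$ with $|S|=N$, index the vectors (18) by $S$ and define

$$J_S:\mathbb R^S\to X_S:=\ell_p(S)\oplus_1\ell_2^k,\qquad J_Sb=\Big(\varepsilon b,\sum_jb_jg_j\Big).$$

By (18),

$$\Big|\Big\|\sum_jb_jg_j\Big\|_2^2-\|b\|_2^2\Big|\le\eta\|b\|_1^2\le\varepsilon^2\|b\|_p^2,$$

so $\|J_Sb\|\ge\frac12\|b\|_{U_N}$.

We glue these spaces by the usual push-out construction. Let $Y_N$ be the quotient of the $\ell_1$-sum of $U_N$ and all $X_S$ by the closed span of the vectors $b-J_Sb$, where $b\in\mathbb R^S\subset U_N$. For $u\in U_N$ and finitely many nonzero $b_S\in\mathbb R^S$,

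$$\Big\|u+\sum_Sb_S\Big\|_{U_N}+\sum_S\|J_Sb_S\|\ge\tfrac12\|u\|_{U_N}.$$

Thus $U_N$ embeds $2$-isomorphically in $Y_N$. The quotient $Y_N/U_N$ is the $\ell_1$-sum of the spaces $X_S/J_S\mathbb R^S$.

Subspaces and quotients of $\ell_p\oplus\ell_2$ have cotype $2$ with a uniform constant, and so do their $\ell_1$-sums. Hence the $\ell_1$-sum $X$ of the spaces $Y_N$ has a subspace $U$ such that $U$ and $X/U$ have cotype $2$. If $q_X>2$, then by [13] an ultrapower of $X$ contains $\ell_q$ for some finite $q>2$. The quotient map onto the ultrapower of $X/U$ is strictly singular on this copy. A small perturbation of a block basis then gives a copy of $\ell_q$ in the ultrapower of $U$, which is impossible. So $q_X=2$.

The vectors $e_j/2\in U_N$ are $\frac13$-separated in $B_X$. Any $N$ of them lie within $\varepsilon$ of a space of dimension at most $k$, because $e_j=J_Se_j$ in $Y_N$ for $j\in S$. Lemma 4.1 now applies with $n=N-1$ and $a=cN^{-\alpha+\min(\alpha/4,\,1/20)}$.

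## 5. Direct estimates

The direct comparison of $\sigma_n$ with $d_n$ in [18, Theorem 3.3] contains the factor $2^n$. For the rule (13) we can approach a single width up to a constant factor, with no assumption on the decay.

**Theorem 5.1.** *Let $X$ be $q$-convexifiable, and use the rule of Theorem 2.4. For each $k\ge1$ there is an integer $K$, with $K\le Ck\ln(k+1)$ if $q=2$ and $K\le Ck^{q/2}$ if $q>2$, such that for every compact $\mathcal F$ and all $j\ge0$*

$$\sigma_{jK}\le2^{-j}d_0(\mathcal F)+\frac3\gamma\,\Delta,\qquad\Delta:=\sup_{S\subset\mathcal F,\ |S|\le K}d_k(S)\le d_k(\mathcal F).$$

*The constant $C$ depends only on $X$ and $\gamma$.*

**Proof.** Let $K$ be the least positive integer with $C_1h_q(K)\sqrt{k/K}\le\gamma/2$, where $C_1$ is the constant in (9). It has the stated size.

Fix $N\ge0$, $I=\{N,\dots,N+K-1\}$ and $\delta>\Delta$. Choose vectors $v_i$, $i\in I$, in a space of dimension at most $k$ with $\|f_i-v_i\|\le\delta$. The matrix $A=[y_t(v_i)]_{t,i\in I}$ has rank at most $k$. All $y_t$ with $t\in I$ vanish on $W_N$, and $\operatorname{dist}(v_i,W_N)\le\sigma_N+\delta$. By (9), every column of $A$ has Euclidean norm at most $C_1h_q(K)(\sigma_N+\delta)$. Therefore

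$$K(\gamma\sigma_{N+K}-\delta)\le\operatorname{tr}A\le\sqrt k\,\|A\|_{HS}\le\frac{\gamma K}2(\sigma_N+\delta).$$

Letting $\delta\to\Delta$ gives $\sigma_{N+K}\le\frac12\sigma_N+\frac3{2\gamma}\Delta$, and we iterate. □

**Remark 5.2.** Only subsets of size $K$ enter the estimate. This gives a statement about widths alone. Let $\mathcal F$ be a compact subset of the unit ball of $L_p$, $1<p\le2$, and let $0<\delta<1/2$. If every $C_pk\ln(k+1)$ elements of $\mathcal F$ lie within $\delta$ of some $k$-dimensional space, then all of $\mathcal F$ lies within $4\delta$ of one space whose dimension is polynomial in $k\ln(1/\delta)$.

Finally we return to spaces of small dimension.

**Proposition 5.3.** *Let $P:\mathcal F\to W_n$ be any map with $\|f-Pf\|\le L\operatorname{dist}(f,W_n)$. Let $V\subset X$ be a space with $\dim V\le k$ and $\operatorname{dist}(P(\mathcal F),V)\le2d_k(P(\mathcal F))$. Then*

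$$\operatorname{dist}(\mathcal F,V)\le2d_k(\mathcal F)+3L\sigma_n.$$

**Proof.** We have $d_k(P(\mathcal F))\le d_k(\mathcal F)+L\sigma_n$ and $\operatorname{dist}(\mathcal F,V)\le L\sigma_n+\operatorname{dist}(P(\mathcal F),V)$. □

The choice of $V$ depends only on the set $P(\mathcal F)$ of reduced solutions. When this set is available, taking $k=n$ shows that all the rates in Corollary 3.2 are achieved by spaces of dimension at most $n$ after $n$ snapshots. Similarly, in $L_p$ with $1<p\le2$, if $d_k>0$, Theorem 5.1 gives a space of dimension at most $k$ with error at most $(2+12L/\gamma)d_k$ after

$$O\big(k\ln(k+1)\ln(2d_0/d_k)\big)$$

snapshots.
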